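# Double Covers of Zero-Mean Complex Matrices: A Limit Law for the Degree-2 Bethe Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be the squared modulus of the permanent of an $n\times n$ matrix, and let $Z_{\mathrm B,2}$ be its degree-2 Bethe approximation. We consider i.i.d. complex entries that have mean zero and a finite fourth moment and are not confined to a line. For these ensembles, Zhou and Vontobel proved that the root-mean-square of $Z$ exceeds that of $Z_{\mathrm B,2}$ by a factor asymptotic to $\sqrt{n/e}$.

We show that this comparison cannot be strengthened to a statement about typical matrices. Under the same assumptions, we determine the limiting distribution of the normalized $Z_{\mathrm B,2}$. Asymptotically exactly one half of its second moment comes from matrices of vanishing probability. For typical matrices, $Z_{\mathrm B,2}$ is within a random constant factor of the permanent of the squared moduli, and $Z/Z_{\mathrm B,2}$ tends to zero. For complex Gaussian entries, this ratio is at most $n^{-1/6+o(1)}$ with high probability. The limit law comes from a phase transition inside the double-cover sum.

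## I. Introduction

### A. Permanents and double covers

For a complex matrix $\boldsymbol\theta=(\theta_{i,j})$ of size $n\times n$, let
$$Z\triangleq|\operatorname{perm}(\boldsymbol\theta)|^2,\qquad |\boldsymbol\theta|^2\triangleq(|\theta_{i,j}|^2)_{i,j}.$$
In Boson sampling [1], $Z$ governs the output probabilities of identical photons, and $\operatorname{perm}(|\boldsymbol\theta|^2)$ governs those of distinguishable photons.

The quantity $Z$ is the partition sum of a double-edge normal factor graph [2]. It therefore has degree-$M$ Bethe approximations, defined by averaging over $M$-covers [3], [4]. We need only the case $M=2$. For $\mathbf s\in\{\pm1\}^{n\times n}$, form the $2n\times2n$ matrix $\boldsymbol\theta^{\uparrow\mathbf s}$ by replacing $\theta_{i,j}$ with the block $\theta_{i,j}\left[\begin{smallmatrix}1&0\\0&1\end{smallmatrix}\right]$ if $s_{i,j}=1$, and with $\theta_{i,j}\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ otherwise. By [5, Prop. 1],
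$$Z_{\mathrm B,2}=\Big(2^{-n^2}\sum_{\mathbf s}|\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf s})|^2\Big)^{1/2}.\tag{1}$$
The reader may take (1) as the definition.

### B. Moments and typical values

For the zero-mean ensembles of Assumption 2 below, Zhou and Vontobel [5, Cor. 9] proved
$$\sqrt{\mathbb E[Z^2]/\mathbb E[Z_{\mathrm B,2}^2]}\sim\sqrt{n/e}.\tag{2}$$
They also compared this ratio numerically with statistics of $Z/Z_{\mathrm B,2}$ for $n=4$. If (2) described individual matrices, then $\sqrt{n/e}\,Z_{\mathrm B,2}$ would estimate $Z$ to within a constant factor. We prove the following for every ensemble satisfying Assumption 2.

- The ratio $Z_{\mathrm B,2}/\operatorname{perm}(|\boldsymbol\theta|^2)$ converges in distribution to an explicit positive, non-constant random variable (Theorem 7).
- Discarding events of vanishing probability can remove one half of $\mathbb E[Z_{\mathrm B,2}^2]$, and asymptotically no more (Corollary 8).
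- The ratio $Z/Z_{\mathrm B,2}$ tends to zero in probability. In mean absolute error, no deterministic multiple of $Z_{\mathrm B,2}$ estimates $Z$ asymptotically better than the constant $0$ does (Corollary 10).

### C. Earlier work

Double covers of factor graphs were analyzed in [6], and were applied to permanents of non-negative matrices in [7]–[9]. The closest work is [5], which computes the two moments in (2). We are not aware of an earlier distributional result for $Z_{\mathrm B,2}$ with zero-mean entries.

More is known about the quantities with which we compare $Z_{\mathrm B,2}$. The log-normal limit of the permanent of a positive i.i.d. matrix is classical [10]. For Gaussian entries, Nezami [11] studied the moments of $Z$ using representation theory, and Koehler and Leung [12] proved that $\ln(Z/n!)=O(\ln n)$ in probability. We need only an upper bound on $Z$, which we prove in Proposition 9.

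Our expansion into sums over cycles follows the idea of Aizenman, Lebowitz and Ruelle [13] and of small subgraph conditioning [14]. Similar exponentials of Gaussian series occur as likelihood ratios of spiked random matrices [15], [16]. The new step is to decompose $Z_{\mathrm B,2}^2$ into terms that behave like such likelihood ratios, with strengths ranging over $(0,2)$, and to control these terms on both sides of the critical strength $1$.

### D. Notation and supplementary materials

We identify the rows, columns and entries of $\boldsymbol\theta$ with the vertices and edges of a complete bipartite graph. For an edge set or a non-negative integer matrix $A$, we write $\theta^A\triangleq\prod_e\theta_e^{A_e}$. Further, $(n)_j\triangleq n(n-1)\cdots(n-j+1)$, $\|X\|\triangleq(\mathbb E|X|^2)^{1/2}$, and $\mathbb E[X;\mathcal G]$ is the expectation of $X$ times the indicator of $\mathcal G$. The symbol $\Rightarrow$ denotes convergence in distribution as $n\to\infty$. All proofs are in the appendices.

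## II. Double Covers as a Sum of Squares

Let $I$ be a set of rows and $J$ a set of columns with $|I|=|J|$. Let $\mathcal A(I,J)$ be the set of non-negative integer matrices indexed by $I\times J$ whose row and column sums all equal $2$. Let $\mathcal F(I,J)$ be the subset of those with entries in $\{0,1\}$. Define
$$Q(I,J)\triangleq\sum_{A\in\mathcal A(I,J)}\theta^A,\qquad W(I,J)\triangleq\sum_{F\in\mathcal F(I,J)}|\theta^F|^2 .$$
Both equal $1$ when $I$ and $J$ are empty. The next identity rearranges the configuration sum of [5, App. E].

**Proposition 1.** For every complex matrix $\boldsymbol\theta$,
$$Z_{\mathrm B,2}^2=\sum_{k=0}^nX_k,\qquad X_k\triangleq\sum_{|I|=|J|=k}|Q(I,J)|^2\,W(I^{\mathrm c},J^{\mathrm c})\ \ge0 .$$

*Proof.* See Appendix A. ∎

Our ensembles are those of [5, Assumption 7], scaled to unit variance.

**Assumption 2.** The entries of $\boldsymbol\theta$ are i.i.d. with a distribution $\mathcal D$ that does not depend on $n$, and
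$$\mathbb E\theta=0,\qquad\mathbb E|\theta|^2=1,\qquad|\tau|<1,\qquad\kappa<\infty,$$
where $\tau\triangleq\mathbb E\theta^2$ and $\kappa\triangleq\mathbb E|\theta|^4$.

Set
$$c_{\mathcal D}\triangleq\frac{e^{\kappa-1-|\tau|^2}}{1-|\tau|^2},\qquad\rho(\beta)\triangleq\frac1{\pi\sqrt{\beta(2-\beta)}},\quad0<\beta<2 .$$
The function $\rho$ is the arcsine probability density, which is symmetric about $1$.

**Proposition 3.** Given Assumption 2, there is a constant $C$ such that
$$\mathbb EX_k\le\frac{C\,(n!)^2}{\sqrt{(k+1)(n-k+1)}}\qquad\text{for all }0\le k\le n.$$
If $2k/n\to\beta\in(0,2)$, then $\mathbb EX_k\sim c_{\mathcal D}(n!)^2\cdot\frac2n\rho(\beta)$.

*Proof.* See Appendix A. ∎

Summing over $k$ recovers the result $\mathbb E[Z_{\mathrm B,2}^2]\sim c_{\mathcal D}(n!)^2$ of [5].

## III. Loop Sums

**Definition 4.** A *1-loop* is an edge $e$, and its weight is $\eta_e\triangleq|\theta_e|^2-1$. For $\ell\ge2$, an *$\ell$-loop* is an ordered pair $(B,B')$ of disjoint matchings whose union is a cycle with $2\ell$ edges. Its weight is $\theta^B\overline{\theta^{B'}}$.

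Let $\mathbf a=(a_1,a_2,\dots)$ be a finitely supported sequence of non-negative integers, and let $|\mathbf a|\triangleq\sum_\ell\ell a_\ell$. Define
$$S_{\mathbf a}\triangleq n^{-|\mathbf a|}\sum\ \prod(\text{loop weights}),$$
where the sum is over all sets of vertex-disjoint loops containing exactly $a_\ell$ $\ell$-loops for each $\ell$. When $\mathbf a$ prescribes a single $\ell$-loop, we write $T_\ell$ for $S_{\mathbf a}$. △

Let $G_1,G_2,\dots$ be independent centered real Gaussian variables with variances
$$v_1\triangleq\kappa-1,\qquad v_\ell\triangleq\frac{1+|\tau|^{2\ell}}{\ell},\quad\ell\ge2 .$$
Define products of Hermite polynomials $S^\infty_{\mathbf a}$ by
$$\exp\sum_\ell\Big(b_\ell G_\ell-\tfrac12b_\ell^2v_\ell\Big)=\sum_{\mathbf a}b^{\mathbf a}S^\infty_{\mathbf a},\qquad b^{\mathbf a}\triangleq\prod_\ell b_\ell^{a_\ell}.\tag{3}$$
This expansion converges in $L^2$ whenever $\sum_\ell b_\ell^2v_\ell<\infty$.

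**Lemma 5.** Given Assumption 2, the following hold.

(a) The $S_{\mathbf a}$ are real and pairwise orthogonal, and
$$\|S_{\mathbf a}\|^2=\Big(\frac{(n)_{|\mathbf a|}}{n^{|\mathbf a|}}\Big)^2\prod_\ell\frac{v_\ell^{a_\ell}}{a_\ell!}.$$

(b) For any finite collection of indices, $S_{\mathbf a}\Rightarrow S_{\mathbf a}^\infty$ jointly.

(c) Fix real numbers $b_\ell$ and a finite non-empty set $\mathcal L\subset\{2,3,\dots\}$. Put $T=\sum_{\ell\in\mathcal L}T_\ell$ and $s=\sum_{\ell\in\mathcal L}b_\ell v_\ell$. Then $\mathbb ET^4$ is bounded, and
$$\sum_{\mathbf a}b^{\mathbf a}\,\mathbb E\big[S_{\mathbf a}(T-s)^2\big]\to\sum_{\ell\in\mathcal L}v_\ell .$$
Each term on the left converges. A term vanishes if the loops prescribed by $\mathbf a$ have more than $4\max\mathcal L$ edges in total.

*Proof.* See Appendix B. ∎

## IV. Double Cover Analysis: Threshold and Limit Law

### A. The threshold at $k=n/2$

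Define the finite sum
$$\Lambda_n(\beta)\triangleq\sum_{|\mathbf a|\le n}2^{a_1}\beta^{|\mathbf a|-a_1}S_{\mathbf a}.$$
It corresponds to the choice $b_1=2$ and $b_\ell=\beta^\ell$, $\ell\ge2$, in (3).

**Theorem 6.** Given Assumption 2, let $2k/n\to\beta\in(0,2)$.

(a) If $\beta<1$, then $\mathbb E\big|X_k/\mathbb EX_k-\Lambda_n(\beta)\big|\to0$.

(b) If $\ell\ge2$ and $\beta^\ell v_\ell>1$, then
$$\limsup_{n\to\infty}\frac{\mathbb E[X_k;\,|T_\ell|\le1]}{\mathbb EX_k}\le\frac{v_\ell}{(\beta^\ell v_\ell-1)^2}.$$

*Proof.* See Appendices C and D. ∎

For $\beta>1$, the bound in (b) tends to zero as $\ell\to\infty$, while $\Pr(|T_\ell|>1)\le2/\ell$. The event in (b) does not depend on $k$, so a single rare event accounts for these terms simultaneously.

### B. The limit law

Define
$$\mathcal I\triangleq\frac1\pi\int_0^1\exp\Big(\sum_{\ell\ge2}\big(\beta^\ell G_\ell-\tfrac12\beta^{2\ell}v_\ell\big)\Big)\frac{\mathrm d\beta}{\sqrt{\beta(2-\beta)}} .$$
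The exponential has mean one, so $\mathbb E\mathcal I=1/2$ and $0<\mathcal I<\infty$ almost surely. The variable $\mathcal I$ is not constant, because $\mathbb E[\mathcal IG_2]=v_2\int_0^1\beta^2\rho(\beta)\,\mathrm d\beta>0$.

**Theorem 7.** Given Assumption 2, it holds jointly that
$$\frac{Z_{\mathrm B,2}^2}{\mathbb E[Z_{\mathrm B,2}^2]}\Rightarrow e^{2G_1-2v_1}\,\mathcal I,\qquad\frac{\operatorname{perm}(|\boldsymbol\theta|^2)}{n!}\Rightarrow e^{G_1-v_1/2}.$$
Consequently,
$$\frac{Z_{\mathrm B,2}}{\operatorname{perm}(|\boldsymbol\theta|^2)}\Rightarrow\sqrt{\frac{e^{-|\tau|^2}}{1-|\tau|^2}\,\mathcal I}.\tag{4}$$

*Proof.* See Appendix E. ∎

Here and below, a ratio may be defined arbitrarily when its denominator is zero, an event whose probability tends to zero. The limit in (4) depends on $\mathcal D$ only through $|\tau|$. For example, it is the same variable $\sqrt{\mathcal I}$ for complex Gaussian entries and for entries uniform on the unit circle.

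**Corollary 8 (of Thm. 7).** Given Assumption 2, every sequence of events $\mathcal G_n$ with $\Pr(\mathcal G_n)\to1$ satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E[Z_{\mathrm B,2}^2;\mathcal G_n]}{\mathbb E[Z_{\mathrm B,2}^2]}\ge\frac12 .$$
For some such sequence, the ratio converges to $1/2$.

*Proof.* See Appendix E. ∎

### C. Comparison with the squared permanent

Theorem 7 shows that $Z_{\mathrm B,2}$ is typically of order $n!=\mathbb EZ$. The quantity that it approximates is typically smaller.

**Proposition 9.** Given Assumption 2, $Z/n!\to0$ in probability. For standard complex Gaussian entries, $\Pr(Z\le n^{-1/6+\varepsilon}\,n!)\to1$ for every $\varepsilon>0$.

*Proof.* See Appendix F. ∎

**Corollary 10 (of Thm. 7).** Given Assumption 2, the following hold.

(a) $Z/Z_{\mathrm B,2}\to0$ in probability. For standard complex Gaussian entries, $\Pr(Z_{\mathrm B,2}\ge n^{1/6-\varepsilon}Z)\to1$ for every $\varepsilon>0$.

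(b) $\mathbb E[Z]/\mathbb E[Z_{\mathrm B,2}]\to\sqrt{e^{|\tau|^2}(1-|\tau|^2)}\,\big/\,\mathbb E\sqrt{\mathcal I}\in(0,\infty)$.

(c) $\inf_{a\ge0}\mathbb E|Z-aZ_{\mathrm B,2}|\,/\,\mathbb E[Z]\to1$.

*Proof.* See Appendix F. ∎

**Remark 11.** The relation $Z/Z_{\mathrm B}\approx(Z/Z_{\mathrm B,2})^2$ is studied in [5], [8]. For Gaussian entries, the sum-product algorithm was observed in [5] to reach diagonal fixed points, which see only $|\boldsymbol\theta|^2$. Take $Z_{\mathrm B}$ accordingly to be the Bethe permanent of $|\boldsymbol\theta|^2$. Then $Z_{\mathrm B}\le\operatorname{perm}(|\boldsymbol\theta|^2)$ by [17]. The right-hand side of the relation divided by its left-hand side is $ZZ_{\mathrm B}/Z_{\mathrm B,2}^2$. By (4) and Corollary 10(a), this tends to zero in probability.

## V. Conclusion

Under Assumption 2, three comparisons of $Z$ with $Z_{\mathrm B,2}$ give three different answers. The ratio of second moments diverges [5], the ratio of first moments converges to a positive constant, and the ratio itself tends to zero in probability. Typically, the phases of $\boldsymbol\theta$ affect $Z_{\mathrm B,2}$ only through the random constant factor in (4).

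Our results do not cover real matrices, for which $|\tau|=1$, or covers of degree $M\ge3$. The exponent $1/6$ is proved only as a one-sided bound.

## Appendix A. Proofs of Propositions 1 and 3

### A. Proof of Proposition 1

A perfect matching of a double cover projects to some $A\in\mathcal A([n],[n])$, which is a vertex-disjoint union of double edges and even cycles. A double edge has one lift. On a cycle, the lift of one edge determines all the others, because the sheet must change at every vertex. The lift closes up exactly when the cycle has an even number of crossed edges. So a cycle $\Gamma$ has $1+\prod_{e\in\Gamma}s_e$ lifts.

Expanding the product over cycles gives
$$\operatorname{perm}(\boldsymbol\theta^{\uparrow\mathbf s})=\sum_{I,J}\ \sum_{F\in\mathcal F(I^{\mathrm c},J^{\mathrm c})}Q(I,J)\,\theta^F\prod_{e\in F}s_e .$$
The sign monomials are orthonormal, and $F$ determines $(I,J)$. Substitution into (1) proves the claim. ∎

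### B. Proof of Proposition 3

We use the following theorem of [18]. For uniformly bounded row degrees $d_i$ and column degrees $d'_j$ with common sum $z\to\infty$, the number of simple bipartite graphs with these degrees is
$$\frac{z!}{\prod_id_i!\prod_jd_j'!}\exp\Big(-\frac{\sum_i(d_i)_2\sum_j(d'_j)_2}{2z^2}+o(1)\Big).\tag{5}$$
In particular, $f_k\triangleq|\mathcal F([k],[k])|$ and $\phi_k\triangleq f_k/(k!)^2$ satisfy
$$f_k\sim e^{-1/2}(2k)!/4^k,\qquad\phi_k\sim(e\pi k)^{-1/2}.$$

The expectation of $\theta^A\overline{\theta^{A'}}$ vanishes if $(A_e,A'_e)$ equals $(1,0)$ or $(0,1)$ for some $e$. An edge with values $(2,1)$ or $(1,2)$ forces an adjacent edge of that kind. In the remaining pairs, $A$ and $A'$ have the same cycles, and their double edges form two perfect matchings of a common set of $j$ rows and $j$ columns. Define
$$q_j(a,b)\triangleq\frac1{j!}\sum_{\sigma\in\mathcal S_j}a^{\operatorname{fix}(\sigma)}b^{j-\operatorname{fix}(\sigma)},\qquad\text{so that}\qquad\sum_jq_j(a,b)x^j=\frac{e^{(a-b)x}}{1-bx},$$
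where $\operatorname{fix}$ counts fixed points. Then, for $|I|=|J|=k$,
$$\mathbb E|Q(I,J)|^2=(k!)^2\sum_{j\le k}q_j(\kappa,|\tau|^2)\,\phi_{k-j}.\tag{6}$$
The coefficients $q_j(\kappa,|\tau|^2)$ decay exponentially and have sum $q\triangleq e\,c_{\mathcal D}$. Moreover, $\phi_{k-j}\le C\sqrt{(j+1)/(k+1)}$. So (6) is at most $C(k!)^2/\sqrt{k+1}$, and by dominated convergence it is asymptotic to $qf_k$.

The factor $W(I^{\mathrm c},J^{\mathrm c})$ is independent of $Q(I,J)$ and has mean $f_{n-k}$. This gives the uniform bound. When $2k/n\to\beta\in(0,2)$, it also gives
$$\mathbb EX_k\sim qN,\qquad N\triangleq\binom nk^2f_kf_{n-k}=(n!)^2\phi_k\phi_{n-k},\tag{7}$$
which is the stated asymptotic formula. ∎

### C. Truncation of double edges

For a positive integer $r$, let $g(z)\triangleq z^2$ if $|z|\le r$, and $g(z)\triangleq0$ otherwise. Obtain $\widetilde Q$ from $Q$ by keeping only those $A$ with at most $r$ double edges and replacing the factor $\theta_e^2$ of each double edge by $g(\theta_e)$. Define $\widetilde X_k\ge0$ like $X_k$, with $\widetilde Q$ in place of $Q$. Put
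$$\tau_r\triangleq\mathbb Eg(\theta),\qquad\kappa_r\triangleq\mathbb E|g(\theta)|^2,\qquad q^{(r)}\triangleq\sum_{j\le r}q_j(\kappa_r,|\tau_r|^2).$$

**Lemma 12.** We have $q^{(r)}\to q$ as $r\to\infty$. If $2k/n\to\beta\in(0,2)$, then
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathbb E|X_k-\widetilde X_k|/N=0 .$$

*Proof.* The computation of (6) also shows that $\|\widetilde Q\|^2/f_k\to q^{(r)}$ and
$$\|Q-\widetilde Q\|^2/f_k\to q-2\operatorname{Re}\sum_{j\le r}q_j(\kappa_r,\tau\overline{\tau_r})+q^{(r)}.$$
As $r\to\infty$, we have $\kappa_r\to\kappa$ and $\tau_r\to\tau$ with $|\tau|<1$. By dominated convergence, both truncated sums tend to $q$. Finally, by the Cauchy–Schwarz inequality,
$$\mathbb E|X_k-\widetilde X_k|/N\le\|Q-\widetilde Q\|\,(\|Q\|+\|\widetilde Q\|)/f_k .\qquad∎$$

## Appendix B. Proof of Lemma 5

Exchanging $B$ and $B'$ conjugates the weight of a loop, so $S_{\mathbf a}$ is real. All edge factors are centered. Hence loop families with different edge sets are orthogonal, and the edge set determines $\mathbf a$. There are $(n)_{|\mathbf a|}^2/\prod_\ell\ell^{a_\ell}a_\ell!$ families of type $\mathbf a$. A 1-loop has variance $v_1$. For $\ell\ge2$, an $\ell$-loop has inner products $1$ and $|\tau|^{2\ell}$ with the two loops on its edge set. This proves (a).

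Next expand the expectation of a fixed product of variables $S_{\mathbf a}$, assuming that the entry moments that occur are finite. In a non-zero term, every edge that is used lies in at least two loops, and hence so does every vertex that is used. The normalization supplies a factor $n^{-1/2}$ for each incidence between a vertex and a loop. Terms in which some vertex lies in three or more loops therefore contribute $o(1)$ in total.

In the other terms, two loops that share a vertex share all their edges at that vertex. By connectedness they have the same edge set. Thus the loops form vertex-disjoint pairs, and the two loops of a pair come from different factors. Each pair of $\ell$-loops contributes $v_\ell$ in the limit. This is the diagram formula for products of Hermite polynomials [19, Ch. 3]. The mixed moment therefore converges to the corresponding moment of the $S^\infty_{\mathbf a}$.

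For (b), replace $\theta_e$ and $\eta_e$ by bounded centered functions $\theta'_e$ and $\eta'_e$ of $\theta_e$, with $\eta'_e$ real. The preceding argument then applies to all moments, with variances $\mathbb E\eta'^2$ and $((\mathbb E|\theta'|^2)^{2\ell}+|\mathbb E\theta'^2|^{2\ell})/\ell$. So the modified sums $T'_\ell$ converge to independent Gaussians. Also, the difference between $S'_{\mathbf a}$ and the corresponding polynomial in the $T'_\ell$ has second moment tending to zero. Orthogonality of different edge sets gives
$$\|S_{\mathbf a}-S'_{\mathbf a}\|\le C_{\mathbf a}\big(\|\theta-\theta'\|+\|\eta-\eta'\|\big)$$
uniformly in $n$, provided that the two norms on the right are at most $1$. Letting these norms tend to zero proves (b).

For (c), a monomial of $(T-s)^2$ involves at most $4\max\mathcal L$ entries. This gives the statement about vanishing terms. The moments $\mathbb ET^4$ and $\mathbb E[S_{\mathbf a}(T-s)^2]$ involve entry moments of order at most four, so the diagram formula applies to them directly. By (3), the limit of the sum is the mean of $(\sum_{\ell\in\mathcal L}G_\ell-s)^2$ after each $G_\ell$, $\ell\in\mathcal L$, is shifted by $b_\ell v_\ell$. This mean is $\sum_{\ell\in\mathcal L}v_\ell$. ∎

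## Appendix C. Counting Configurations

In Appendices C and D, $2k/n\to\beta\in(0,2)$, the numbers $r$ and $\varepsilon>0$ are fixed, and $n$ is large. Constants $C$ may depend on $\mathcal D,\beta,r,\varepsilon$ and on the constant $K$ below, but not on $n$ or $m$.

### A. Configurations and skeletons

Write $\widetilde X_k=\sum_\omega w(\omega)$, summing over *configurations* $\omega=(I,J,A,A',F)$. Here $|I|=|J|=k$, the matrices $A,A'\in\mathcal A(I,J)$ have at most $r$ double edges each, and $F\in\mathcal F(I^{\mathrm c},J^{\mathrm c})$. The weight $w(\omega)$ is a product over edges of three kinds.

- *Odd edges* have $(A_e,A'_e)=(1,0)$ or $(0,1)$. They form sets $B$ and $B'$, and have factors $\theta_e$ and $\overline{\theta_e}$, respectively. Put $E\triangleq B\cup B'$.
- *Plain edges* have $(A_e,A'_e)=(1,1)$ or lie in $F$. They have factor $|\theta_e|^2$ and form a graph $P$ of maximum degree at most $2$.
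- *Special edges* have $\max(A_e,A'_e)=2$. There are at most $2r$ of them, with factors among $g,\ \bar g,\ g\bar\theta,\ \theta\bar g,\ |g|^2$.

Call $(B,B')$ the *skeleton* of $\omega$, and call $(\deg_Bx,\deg_{B'}x)$ the *type* of a vertex $x$. We write $\deg x$ for the degree in $E$.

A vertex of $E$ that lies on no special edge has type $(1,1)$ or $(2,2)$. We call it *balanced*. A vertex of $E$ that lies on a special edge has type $(1,0)$, $(0,1)$, $(2,0)$ or $(0,2)$. We call it a *defect*. There are at most $4r$ defects. No vertex lies on both a special edge and a plain edge.

### B. A second-moment inequality

The six factors of plain and special edges are square integrable. Let $\zeta_1,\dots,\zeta_6$ be their centered versions. A *labeled set* $H$ is a set of edges, each carrying one of these six labels, and $\zeta^H$ is the corresponding product. We write $H\subset\omega$ if each edge of $H$ occurs in $\omega$ with the factor named by its label.

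**Lemma 13.** There is a constant $K\ge1$ such that, for all coefficients $\alpha$ indexed by pairwise disjoint $B,B',H$,
$$\Big\|\sum\alpha(B,B',H)\,\theta^B\overline{\theta^{B'}}\zeta^H\Big\|^2\le\sum_{E,H}(1+\varepsilon)^{|E|}K^{|H|}\Big(\sum_{B\sqcup B'=E}|\alpha(B,B',H)|\Big)^2 .$$

*Proof.* For one entry and sufficiently large $K$,
$$\Big\|x_0+x_1\theta+x_2\bar\theta+\sum_iy_i\zeta_i\Big\|^2\le|x_0|^2+(1+\varepsilon)\|x_1\theta+x_2\bar\theta\|^2+K\sum_i|y_i|^2 .$$
This is an inequality between positive semidefinite forms on $\mathbb C^9$, so it is preserved by taking the $n^2$-fold tensor power. The claim follows because the Gram matrix of $(\theta,\bar\theta)$ has entries of modulus at most $1$. ∎

Let $\Omega$ be any set of configurations with $|E|=m$. In $\sum_{\omega\in\Omega}w(\omega)$, split each plain or special factor into its mean and its centered part. Plain factors have mean $1$, and the number of special factors is bounded. So the coefficient of $\theta^B\overline{\theta^{B'}}\zeta^H$ has modulus at most $C$ times the number of $\omega\in\Omega$ with skeleton $(B,B')$ and $H\subset\omega$. Applying Lemma 13 and summing over $H$, we get
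$$\Big\|\sum_{\omega\in\Omega}w(\omega)\Big\|^2\le C(1+\varepsilon)^m\sum_{\substack{\omega,\hat\omega\in\Omega\\E=\hat E}}(1+K)^{|P\cap\hat P|}.\tag{8}$$

### C. Configurations with a given skeleton

For integers $0\le m\le4k$ and $0\le u\le k$, put
$$R_m\triangleq\frac{\Gamma(2k+1)}{\Gamma(2k+1-m/2)},\qquad p_u\triangleq\frac{2^u(k)_u}{(n)_u}.$$
For $m<4k$, the quotient $R_{m+1}/R_m$ is within a constant factor of $\sqrt y$, where $y=2k+(1-m)/2$. Since $2k/(m+2)\le y\le2k+1$, we have
$$R_{m'}=R_m\,n^{(m'-m)/2}\,(m+2)^{O(1)}\qquad\text{if }|m'-m|=O(1).\tag{9}$$
For a skeleton with $m$ edges, $u$ balanced rows and $u'$ balanced columns, define
$$U(B,B')\triangleq\frac{p_up_{u'}}{R_m}\prod_{x\text{ defect}}n^{(\deg x)/4-1}.$$

**Lemma 14.** Fix any $K\ge0$. For every skeleton $(B,B')$ with $m$ edges and every graph $\hat P$ of maximum degree at most $2$,
$$\sum_{\omega\text{ with skeleton }(B,B')}(1+K)^{|P\cap\hat P|}\le(m+2)^C\,N\,U(B,B').$$

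*Proof.* First consider simple bipartite graphs with prescribed degrees at most $2$, with $z$ edges and $t$ vertices of degree $2$. Each arises from exactly $2^t$ of the $z!$ bijections between row half-edges and column half-edges. For a uniformly random bijection, let $\xi$ count the matched pairs that project into $\hat P$. Each row half-edge has at most four such partners, so
$$\mathbb E\binom\xi j\le\binom zj\frac{4^j}{(z)_j}=\frac{4^j}{j!},\qquad j\le z.$$
The number of these graphs, weighted by $1+K$ for each edge in $\hat P$, is therefore at most
$$e^{4K}z!/2^t.\tag{10}$$

Now suppose that the skeleton has $\delta$ defects, of total degree $\Delta$. We count the configurations whose special edges cover exactly $s\le4r$ vertices.

1. The special edges cover all defects. They and their values $(A_e,A'_e)$ can be chosen in at most $Cn^{s-\delta}$ ways.
2. The sets $I,J$ contain the balanced vertices. They can be chosen in at most $\binom nk^2\,2^{-u-u'}p_up_{u'}$ ways.
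3. By (10), the weighted number of choices of $F$ is at most $Cf_{n-k}$.
4. The plain edges in $I\times J$ now have prescribed degrees, with $t=2k-u-u'-s$. At each vertex of $I\cup J$ off the special edges, $2\deg_Px+\deg x=4$. Summing this identity gives $z=2k-m/2-s+\Delta/4$. Since $z!=(2k)!/R_{4k-2z}$, (9) and (10) bound the weighted number of choices by
$$(m+2)^Cf_k\,2^{u+u'}R_m^{-1}\,n^{\Delta/4-s}.$$

Multiply these four bounds and sum over $s$. ∎

In (8), apply Lemma 14 first to $\omega$, and then to $\hat\omega$ with the empty graph. This gives
$$\Big\|\frac1N\sum_{\omega\in\Omega}w(\omega)\Big\|^2\le(m+2)^C(1+\varepsilon)^m\sum U(B,B')\,U(\hat B,\hat B').\tag{11}$$
The last sum is over pairs of skeletons that occur in $\Omega$ and have the same edge set $E$.

## Appendix D. Proof of Theorem 6

Let $Y_m\triangleq N^{-1}\sum_{\omega:|E|=m}w(\omega)$, so that $\widetilde X_k/N=\sum_mY_m$. Let $\Lambda_{n,m}$ be the part of $\Lambda_n(\beta)$ with $2(|\mathbf a|-a_1)=m$.

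### A. Many odd edges

**Lemma 15.** If $\beta<1$, there are constants $C$ and $\lambda<1$ such that $\|Y_m\|\le C\lambda^m$ for all $m$ and all large $n$.

*Proof.* Put $\gamma\triangleq\sqrt{2k/n}$, so that $\gamma\to\sqrt\beta<1$. We show that the sum in (11) is at most $(m+2)^C\gamma^m$. The lemma then follows by choosing $\varepsilon$ with $(1+\varepsilon)\sqrt\beta<1$.

Color the edges of
$$B\cap\hat B,\qquad B'\cap\hat B',\qquad B\cap\hat B',\qquad B'\cap\hat B$$
with colors $1,2,3,4$, respectively. Let $m_c$ be the number of edges of color $c$, and let $d_c(x)$ be the degree of $x$ in that color.

Call a vertex of $E$ *regular* if it is balanced in both skeletons. A regular vertex satisfies $d_1=d_2$, $d_3=d_4$ and $d_1+d_3\in\{1,2\}$. Call the other vertices of $E$ *exceptional*. There are at most $8r$ of them, and each has degree $1$ or $2$. An exceptional vertex of degree $1$ is a defect of both skeletons. So each exceptional vertex $x$ contributes at most $n^{(\deg x)/2-1}$ to the product of the defect factors.

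Since $2k\le n$, the sequence $p_u$ is non-increasing. If there are $j$ regular rows, the product of the two row factors $p_u$ is thus at most $p_j^2$. The same holds for columns.

At most $\prod_cm_c!/\prod_{x,c}d_c(x)!$ colored graphs have prescribed degrees. The sum in (11) is therefore at most
$$\sum_{m_1+\dots+m_4=m}\frac{\prod_cm_c!}{R_m^2}\,\Phi(m_1,\dots,m_4)^2,\tag{12}$$
where
$$\Phi\triangleq\sum\frac{p_j^2}{\prod_{x,c}d_c(x)!}\prod_{x\text{ exceptional}}n^{(\deg x)/2-1}.$$
This sum runs over the admissible colored degree sequences of the rows with totals $m_1,\dots,m_4$.

There are $O(1)$ choices for the number of exceptional rows and their degree vectors. Fix one, with total degree $\Delta=O(1)$. The choices of the locations of these rows, multiplied by their factors, give at most $n^{\Delta/2}$. The regular rows have color totals $(a,a,b,b)$, where $2(a+b)=m-\Delta$, and each total is within $O(1)$ of the corresponding $m_c$. Moreover,
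$$\binom njp_j^2=\binom kj\frac{4^j(k)_j}{(n)_j}\le\binom kj(2\gamma^2)^j .$$
So the regular rows contribute at most
$$
\begin{aligned}
[x^ay^b]\Big(1+2\gamma^2\big(x+y+\tfrac14x^2+xy+\tfrac14y^2\big)\Big)^k&\le[x^ay^b](1+\gamma x+\gamma y)^{2k}\\
&=\frac{\gamma^{a+b}R_{m-\Delta}}{a!\,b!}.
\end{aligned}
$$
The inequality holds because, for $\gamma\le1$, the quadratic on the left is dominated coefficientwise by $(1+\gamma x+\gamma y)^2$. With (9), we obtain
$$\Phi\le(m+2)^C\,\gamma^{m/2}R_m\Big/\sqrt{\textstyle\prod_cm_c!}.$$
The sum (12) has at most $(m+1)^3$ terms, so the claimed bound follows. ∎

### B. A fixed number of odd edges

**Lemma 16.** For every $\beta\in(0,2)$ and every fixed $m$, $\|Y_m-q^{(r)}\Lambda_{n,m}\|\to0$.

*Proof.* Call a skeleton *good* if all vertices of $E$ have type $(1,1)$. Equivalently, it is a family of vertex-disjoint $\ell$-loops with $\ell\ge2$.

*Part 1: skeletons that are not good.* Apply (11) to the configurations with such skeletons. The pairs of skeletons fall into $O(1)$ isomorphism classes. Each vertex has at most $n$ locations, and $R_m^{-2}=O(n^{-m})=O(\prod_xn^{-(\deg x)/2})$. So a class contributes at most a constant times $\prod_xn^{1-(\deg x)/2}$ times its defect factors.

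A vertex of degree $4$ gives $n^{-1}$. A vertex of degree $1$ gives $n^{1/2-3/2}=n^{-1}$. A vertex of degree $2$ gives at most $n^{-1/2}$ if it is a defect of either skeleton, and $1$ otherwise. These configurations therefore contribute squared norm $O(n^{-1/2})$. This settles the case of odd $m$, so let $m=2d$.

*Part 2: reduction to coefficients.* Fix a good skeleton. Its vertex set $\mathcal V$ has $d$ rows and $d$ columns. Let $\Omega_0$ be the set of configurations with this skeleton. By Lemma 14, $|\Omega_0|=O(Nn^{-d})$. Splitting factors as in Appendix C, write
$$\frac1N\sum_{\omega\in\Omega_0}w(\omega)=\theta^B\overline{\theta^{B'}}\sum_H\alpha(H)\zeta^H .$$
Call $H$ *generic* if it is a matching that avoids $\mathcal V$ and has only plain labels. The corresponding coefficient in $q^{(r)}\Lambda_{n,m}$ is
$$\alpha^*(H)\triangleq q^{(r)}(\beta/n)^d(2/n)^{|H|}$$
for generic $H$, and $\alpha^*(H)\triangleq0$ otherwise. There are $O(n^{2d})$ good skeletons, with $O(1)$ on each edge set. By Lemma 13, it suffices to prove, uniformly in the skeleton, that
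$$\sum_HK^{|H|}|\alpha(H)-\alpha^*(H)|^2=o(n^{-2d}).\tag{13}$$

The derivation of (8) and Lemma 14, with $2K$ in place of $K$, give $\sum_H(2K)^{|H|}|\alpha(H)|^2=O(n^{-2d})$. The same bound holds for $\alpha^*$, since there are at most $n^{2h}/h!$ generic sets of size $h$. So the terms of (13) with $|H|>h_0$ sum to $O(2^{-h_0}n^{-2d})$. It remains to treat each fixed size $|H|=h$.

*Part 3: the empty set.* A configuration in $\Omega_0$ has no defects. Hence the double edges of $A$ and $A'$ form two perfect matchings of a common set of $j\le r$ rows and $j$ columns outside $\mathcal V$. The product of the means of the special factors is non-negative. Its sum over the two matchings is $(j!)^2q_j(\kappa_r,|\tau_r|^2)$.

On the other $2(k-j)$ vertices of $I\cup J$, the plain edges have degree $1$ on $\mathcal V$ and degree $2$ elsewhere, and they avoid $E$. Only a fraction $O(1/n)$ of the half-edge bijections join two vertices of $\mathcal V$, so the last restriction is negligible. By (5), the number of choices is asymptotic to
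$$e^{-1/2}\frac{(2k-2j-d)!}{4^{k-j-d}}\sim f_{k-j}\,(2/k)^d .$$
Using $(k-d)_j^2f_{k-j}\sim f_k$, we find
$$\alpha(\emptyset)\sim\frac{f_{n-k}}N\binom{n-d}{k-d}^2\sum_{j\le r}(k-d)_j^2\,q_j(\kappa_r,|\tau_r|^2)\,f_{k-j}\Big(\frac2k\Big)^d\sim q^{(r)}\Big(\frac\beta n\Big)^d .$$

*Part 4: generic sets.* Permutations of the rows and columns outside $\mathcal V$ preserve $\Omega_0$, so $\alpha$ is constant on their orbits. The generic sets of size $h$ form one orbit, of size $(1+o(1))n^{2h}/h!$. Each $\omega\in\Omega_0$ has $2n-O(1)$ plain edges, forming a graph of maximum degree $2$. It therefore contains $(1+o(1))(2n)^h/h!$ generic sets of size $h$.

Count the pairs $H\subset\omega$ in two ways, weighting $\omega$ by the product of the means of its special factors. This gives
$$\alpha(H)=(1+o(1))(2/n)^h\alpha(\emptyset)=(1+o(1))\,\alpha^*(H).$$
So this orbit contributes $o(n^{-2d})$ to (13).

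*Part 5: the other sets.* There are $O(1)$ other orbits. Take $H$ in one of them. Suppose that $H$ has $y$ vertices outside $\mathcal V$, and $\nu$ components that contain neither a vertex of $\mathcal V$ nor a special label. The orbit has size $\Theta(n^y)$. A configuration has bounded degrees and boundedly many special edges, so it contains $O(n^\nu)$ members of the orbit. Hence $|\alpha(H)|=O(n^{-d+\nu-y})$, and the orbit contributes $O(n^{-2d+2\nu-y})$ to (13).

Always $y\ge2\nu$. If $y=2\nu$ and $H$ is not generic, then $H$ has an edge with both ends in $\mathcal V$. In any $\omega\supset H$, that edge must be plain. By the half-edge count in Part 3, only $O(Nn^{-d-1})$ configurations in $\Omega_0$ have such an edge. This improves the bound on $|\alpha(H)|$ by a factor $1/n$. Every non-generic orbit thus contributes $o(n^{-2d})$, which proves (13). ∎

### C. Completion of the proof

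Let $\beta<1$. By Lemma 5(a), the tails of $\sum_m\Lambda_{n,m}$ are small in $L^2$, uniformly in $n$. Lemmas 15 and 16 then give $\|\widetilde X_k/N-q^{(r)}\Lambda_n(\beta)\|\to0$. Part (a) follows from Lemma 12 and (7) by letting $r\to\infty$.

For (b), put $s=\beta^\ell v_\ell$. A monomial of $(T_\ell-s)^2$ involves at most $4\ell$ entries, and odd factors are centered. So both $Y_m$ and $\Lambda_{n,m}$ are orthogonal to $(T_\ell-s)^2$ when $m>4\ell$. By Lemma 16 and Lemma 5(c),
$$\frac1N\mathbb E\big[\widetilde X_k(T_\ell-s)^2\big]=q^{(r)}\,\mathbb E\big[\Lambda_n(\beta)(T_\ell-s)^2\big]+o(1)\to q^{(r)}v_\ell .$$
We have $\widetilde X_k\ge0$, and $(T_\ell-s)^2\ge(s-1)^2$ on the event $|T_\ell|\le1$. Therefore
$$\limsup_{n\to\infty}\mathbb E[\widetilde X_k;|T_\ell|\le1]/N\le q^{(r)}v_\ell/(s-1)^2 .$$
Again Lemma 12 and (7) finish the proof. ∎

## Appendix E. Proofs of Theorem 7 and Corollary 8

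### A. Proof of Theorem 7

Put $\Xi_n(\beta)\triangleq\frac n2X_{\lfloor\beta n/2\rfloor}/(c_{\mathcal D}(n!)^2)$. By Proposition 1,
$$\frac{Z_{\mathrm B,2}^2}{c_{\mathcal D}(n!)^2}=\int_0^{2+2/n}\Xi_n(\beta)\,\mathrm d\beta .$$
Fix $0<\delta<1/4$. By Proposition 3, $\mathbb E\Xi_n$ converges to $\rho$ and is uniformly bounded on $[\delta,2-\delta]$. The integral outside $[\delta,1-\delta]\cup[1+\delta,2-\delta]$ has expectation $O(\sqrt\delta)+o(1)$.

On the upper interval, Theorem 6(b) and the reverse Fatou lemma give, for all large $\ell$,
$$\limsup_{n\to\infty}\mathbb E\Big[\int_{1+\delta}^{2-\delta}\Xi_n\,\mathrm d\beta;\ |T_\ell|\le1\Big]\le\frac{v_\ell}{((1+\delta)^\ell v_\ell-1)^2}.$$
Also $\Pr(|T_\ell|>1)\le v_\ell$. Both bounds tend to zero as $\ell\to\infty$. So this part of the integral tends to zero in probability.

On the lower interval, Lemma 5(a) shows that the series for $\Lambda_n(\beta)$ is bounded in $L^2$ and has small tails in $|\mathbf a|$, uniformly in $n$ and $\beta$. Theorem 6(a) and dominated convergence give
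$$\mathbb E\Big|\int_\delta^{1-\delta}(\Xi_n-\rho\Lambda_n)\,\mathrm d\beta\Big|\to0 .$$
Truncating in $|\mathbf a|$ and using Lemma 5(b) and (3), we obtain
$$\int_\delta^{1-\delta}\rho\Lambda_n\,\mathrm d\beta\Rightarrow e^{2G_1-2v_1}\int_\delta^{1-\delta}\rho(\beta)\exp\Big(\sum_{\ell\ge2}\big(\beta^\ell G_\ell-\tfrac12\beta^{2\ell}v_\ell\big)\Big)\mathrm d\beta,$$
jointly with any finite collection of the $S_{\mathbf a}$. Letting $\delta\to0$ proves the first limit, again jointly with the $S_{\mathbf a}$.

Expanding $|\theta_e|^2=1+\eta_e$ gives
$$\frac{\operatorname{perm}(|\boldsymbol\theta|^2)}{n!}=\sum_{h=0}^n\frac{n^h}{(n)_h}S_{(h,0,0,\dots)} .$$
The terms are orthogonal and have squared norms $v_1^h/h!$. So this sum converges jointly with the above to $e^{G_1-v_1/2}$. The square of the ratio in (4) thus converges in distribution to $c_{\mathcal D}e^{-v_1}\mathcal I$, and $c_{\mathcal D}e^{-v_1}=e^{-|\tau|^2}/(1-|\tau|^2)$. ∎

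### B. Proof of Corollary 8

Let $V_n\triangleq Z_{\mathrm B,2}^2/\mathbb E[Z_{\mathrm B,2}^2]$. Its limit $V$ has mean $1/2$, because $G_1$ is independent of $\mathcal I$. For every $L>0$,
$$\mathbb E[V_n;\mathcal G_n]\ge\mathbb E\min(V_n,L)-L\Pr(\mathcal G_n^{\mathrm c}).$$
Letting $n\to\infty$ and then $L\to\infty$ proves the lower bound.

If $L$ is not an atom of $V$, then $\mathbb E[V_n;V_n\le L]\to\mathbb E[V;V\le L]$. So the events $\mathcal G_n=\{V_n\le L_n\}$ attain the bound when $L_n\to\infty$ sufficiently slowly along such values. ∎

## Appendix F. Proofs of Proposition 9 and Corollary 10

### A. Proof of Proposition 9: general entries

The union of two perfect matchings consists of common edges and alternating cycles. Expand $|\theta_e|^2=1+\eta_e$ on the common edges. A family of loops of type $\mathbf a$ then has $(n-|\mathbf a|)!$ completions, so
$$\frac Z{n!}=\sum_{|\mathbf a|\le n}\frac{n^{|\mathbf a|}}{(n)_{|\mathbf a|}}S_{\mathbf a}.$$
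Let $T=T_2+\dots+T_L$ and $s=v_2+\dots+v_L$. Lemma 5(c) with all $b_\ell=1$ gives $\mathbb E[Z(T-s)^2]/n!\to s$. Hence
$$\mathbb E[Z/n!;\,T\le s/2]\le4/s+o(1),\qquad\Pr(T>s/2)\le4/s .$$
Since $s\to\infty$ as $L\to\infty$, the first claim follows. ∎

### B. Proof of Proposition 9: Gaussian entries

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\boldsymbol\theta\boldsymbol\theta^{\mathrm H}/n$. Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$ in these eigenvalues.

The permanent equals $\langle p,\boldsymbol\theta^{\otimes n}p\rangle$ for the unit vector
$$p=(n!)^{-1/2}\sum_{\sigma\in\mathcal S_n} e_{\sigma(1)}\otimes\dots\otimes e_{\sigma(n)}\in\operatorname{Sym}^n\mathbb C^n .$$
This space is an irreducible representation of $\mathrm U(n)$ of dimension $\binom{2n-1}n$. The law of $\boldsymbol\theta$ is invariant under left and right multiplication by unitary matrices. Averaging over both and using Schur's lemma gives
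$$\mathbb E[Z\mid\lambda]=n^nh_n\Big/\binom{2n-1}n^2 .$$

For $x>\lambda_1$, we have $\prod_i(1-\lambda_i/x)^{-1}=\sum_jh_jx^{-j}$. Keeping the terms with $j\ge n$ and using $h_{j+1}\ge\lambda_1h_j$, we get
$$h_n\le\frac{x^{2n}(1-\lambda_1/x)}{\prod_i(x-\lambda_i)}.$$

Take $x=4+\sigma_n n^{-2/3}$ with $\sigma_n=(\ln n)^{1/3}$. We use two published results. First, $n^{2/3}(\lambda_1-4)$ converges in distribution [20]. Second, [21, Thm. 1.1] states for square complex Gaussian matrices that, whenever $(\ln\ln n)^2\ll\sigma_n\ll(\ln n)^2$,
$$\frac{\sum_i\ln|x-\lambda_i|-n-\frac12\sigma_n n^{1/3}+\frac16\sigma_n^{3/2}}{\sqrt{(\ln n)/3}}\Rightarrow\mathcal N(0,1).$$
By the first result, $0<1-\lambda_1/x\le\sigma_n n^{-2/3}$ with probability tending to one. Furthermore,
$$x^{2n}\sim16^ne^{\sigma_n n^{1/3}/2},\qquad\binom{2n-1}n^2\sim\frac{16^n}{4\pi n},\qquad\frac{n^n}{n!}\sim\frac{e^n}{\sqrt{2\pi n}}.$$
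Combining these estimates, with probability tending to one,
$$\mathbb E[Z\mid\lambda]/n!\le n^{-2/3+1-1/2+\varepsilon/2}=n^{-1/6+\varepsilon/2}.$$
Markov's inequality, applied conditionally on $\lambda$, proves the second claim. ∎

### C. Proof of Corollary 10

By Theorem 7, $Z_{\mathrm B,2}/n!$ converges in distribution to an almost surely positive limit. Together with Proposition 9, this proves (a).

The sequence $Z_{\mathrm B,2}/n!$ is bounded in $L^2$, so its mean converges to the mean of the limit. That mean is $\sqrt{c_{\mathcal D}e^{-v_1}}\,\mathbb E\sqrt{\mathcal I}$. Since $\mathbb EZ=n!$, this proves (b).

For (c), let $\mathcal G=\{Z\le n!\}$. Proposition 9 gives $\Pr(\mathcal G)\to1$ and $\mathbb E[Z;\mathcal G]=o(n!)$. The Cauchy–Schwarz inequality gives $\mathbb E[Z_{\mathrm B,2};\mathcal G^{\mathrm c}]=o(n!)$. For every $a\ge0$,
$$\mathbb E|Z-aZ_{\mathrm B,2}|\ge\big(\mathbb EZ-2\mathbb E[Z;\mathcal G]\big)+a\big(\mathbb EZ_{\mathrm B,2}-2\mathbb E[Z_{\mathrm B,2};\mathcal G^{\mathrm c}]\big).$$
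The first bracket is $(1-o(1))\,n!$, and by (b) the second is positive for large $n$. The choice $a=0$ gives the matching upper bound. ∎
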